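# Private $k$-Way Data Augmentation Is Worth About $k$ Examples for Worst-Case Halfspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-InstaHide certifies downstream learners against poisoning by releasing noisy mixtures of $k$ training records. We ask what any scheme of this kind can learn. Our model allows $T$ outputs, generated independently given the dataset. Each is an arbitrary randomized function of at most $k$ of the $n$ records, selected without looking at their features. The groups may overlap and stay secret, and only the complete release must be $(\epsilon,\delta)$-differentially private.

For halfspaces with margin $\gamma$ in $\mathbb R^d$, put $d_\gamma=\min\{d,\gamma^{-2}\}$ and $L=2+\epsilon+\log(nT)$. If $\delta\le 1/(1000n)$ and $d_\gamma\ge CL^{11}$, where $C$ is an absolute constant, we prove that every learner has worst-case error at least $0.49\min\{1,d_\gamma/(CkL^{11})\}$. For constant $\epsilon$ and $n\ge\max\{k,2k/\epsilon\}$, a scheme that discards all but $k$ records matches this up to polylogarithmic factors. For $\delta=0$ and finite-precision outputs, a similar barrier survives any constant number of adaptive stages on the same data.

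## 1. Introduction

Training sets are often collected from sources that nobody has checked, so an attacker may be able to plant examples in them. Differential privacy (DP) limits the effect of such examples (Ma et al., 2019). It is usually obtained by changing the training algorithm. An attractive alternative is to privatize the data once and then train any model in the ordinary way.

InstaHide (Huang et al., 2020) tried to do this with mixup (Zhang et al., 2018), and was broken by Carlini et al. (2021). Borgnia et al. (2021) then proposed DP-InstaHide, which averages $k$ records and adds Laplace noise. They proved that mixing improves the privacy parameter by a factor of at least $k$. Their theorem does not address accuracy. It leaves open whether a better augmentation of small width could replace private training.

In this work, we show that it cannot, even for large-margin linear classification. We allow any rule for turning $k$ records into an output, provided that the outputs are generated independently. For constant $\epsilon$ and $\delta\le1/(1000n)$, the best worst-case error is

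$$\widetilde\Theta\big(\min\{1,\ d_\gamma/k\}\big),\qquad d_\gamma=\min\{d,\gamma^{-2}\}.$$

Here $n\ge\max\{k,2k/\epsilon\}$, the effective dimension $d_\gamma$ exceeds a fixed polylogarithm of $nT$, and the notation hides factors polylogarithmic in $nT/\gamma$. This is the rate for learning from $k$ examples. To benefit from more records, each output must read more records.

The main difficulty is that a record can enter many outputs with different partners. Together, those partners may determine the classifier. The individual mixtures also need not be private once their members are known. We show that privacy of the whole release forces the effect of one record to be determined, up to a small error, by sets of $O(\epsilon+\log n)$ outputs. We then construct two nearly opposite labelings that no such set can distinguish.

### 1.1 Related Work

**Private mixing.** Lee et al. (2019), Borgnia et al. (2021), Li et al. (2022) and Saha et al. (2024) study averages with additive noise and the choice of mixture width. These analyses concern particular mechanisms.

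**Instance encoding.** Carlini et al. (2021) define local encodings and prove two kinds of barrier. Their general theorem gives a distinguishing advantage of $\Omega(1/n)$, which is compatible with DP at constant $\epsilon$. Their stronger theorems assume separate encodings of instances and labels, and a model that is accurate on encoded inputs. We make neither assumption.

**Local privacy.** The closest result is that of Dagan and Feldman (2020). They show that non-interactive locally private learning of halfspaces needs nearly $\exp(\gamma^{-2/5})$ samples. In our terms, this is the case $k=1$ with one output per record and a public assignment of records to outputs. Their exponent is better than ours in that case. We borrow their idea of exchanging two moment-matched distributions between two blocks. We place it in the hidden-direction Gaussian model of Diakonikolas et al. (2017).

**Queries on tuples.** Blum et al. (2003) and Feldman and Ghazi (2017) study statistical queries on $k$-tuples. The latter separate width $k$ from width $k+1$, also under a tuple version of local privacy, using affine subspaces over finite fields. Fixing all but one member of a tuple is an idea from this line of work. Record-by-record hybrids were used for privacy lower bounds by Cheu and Ullman (2021). We know of no earlier lower bound for halfspaces that covers arbitrary overlapping groups under a privacy assumption on the final release alone.

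## 2. Data Augmentation as a Private Release

A dataset $D$ consists of $n$ records $(x,y)$, with $x$ in the Euclidean unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. Two datasets are adjacent if they differ by replacing one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if

$$\mathbb P[\mathcal M(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$$

for all adjacent $D,D'$ and all events $E$.

**Definition.** A *$k$-way augmentation* with $T$ outputs does the following independently for $t=1,\dots,T$.

1. It draws a set $e_t\subseteq[n]$ with $|e_t|\le k$ from a data-independent law $\pi_t$.
2. It draws an output from a kernel $K_{t,e_t}(\cdot\mid D_{e_t})$, with values in a standard Borel space.

Only the outputs are released.

DP-InstaHide takes $\pi_t$ uniform and lets $K$ be a noisy average. The definition also allows random weights, CutMix masks (Yun et al., 2019), sign masks, public feature extractors and data-dependent noise.

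For $0<\gamma\le1$, let $\mathcal P(d,\gamma)$ be the set of distributions for which some unit vector $v$ satisfies $y\langle v,x\rangle\ge\gamma$ almost surely. The dataset is drawn i.i.d. from some $P\in\mathcal P(d,\gamma)$. A *learner* is any randomized map from the release to a classifier. It need not be efficient or output a halfspace. Throughout,

$$L=2+\epsilon+\log(nT).$$

### 2.1 A Single Release

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal M$ be an $(\epsilon,\delta)$-DP $k$-way augmentation. Suppose that $\delta\le1/(1000n)$ and $d_\gamma\ge CL^{11}$. Then every learner has, on some $P\in\mathcal P(d,\gamma)$, expected error at least*

$$0.49\,\min\Big\{1,\ \frac{d_\gamma}{CkL^{11}}\Big\}.$$

Section 3 contains the proof. The matching upper bound runs a private learner on one group. Its rate is essentially known (Nguyen et al., 2020), and we include a short proof for completeness.

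**Theorem 2.** *If $n\ge\max\{k,2k/\epsilon\}$, there are an $(\epsilon,0)$-DP $k$-way augmentation with $T=1$ and a learner whose expected error on every $P\in\mathcal P(d,\gamma)$ is at most $6d_\gamma\log(5k/\gamma)/k$.*

*Proof.* Choose $k$ records uniformly without replacement. Let $N(g)$ count those with $y\langle g,x\rangle\le0$. Release a vector $g$ drawn from the law $\nu$ whose density relative to the standard Gaussian $\mathcal G$ is proportional to $e^{-N(g)/2}$. This is a $1$-DP exponential mechanism (McSherry and Talwar, 2007). Subsampling improves the parameter to $\log(1+(e-1)k/n)\le\epsilon$ (Balle et al., 2018).

We use the standard PAC-Bayes argument (Catoni, 2007). Write $\operatorname{err}(g)=P[y\langle g,x\rangle\le0]$. Then $\mathbb E e^{-N(g)/2}\le e^{-k\operatorname{err}(g)/3}$. The variational formula for relative entropy gives, for every fixed law $\nu_*$,

$$\frac k3\,\mathbb E\,\nu(\operatorname{err})\le\mathbb E\Big[\tfrac12\nu(N)+\mathrm{KL}(\nu\|\mathcal G)\Big]\le\frac k2\,\nu_*(\operatorname{err})+\mathrm{KL}(\nu_*\|\mathcal G).$$

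The second inequality holds because $\nu$ minimizes the bracket.

First take $\nu_*=\mathcal N(\gamma^{-1}\sqrt{2\log k}\,v,I)$. The right side is at most $\frac12+\gamma^{-2}\log k$. Next take $\mathcal G$ conditioned on $g/\|g\|$ being within distance $\gamma/2$ of $v$. This event has probability at least $(\gamma/5)^d$ and gives zero error, so the right side is at most $d\log(5/\gamma)$. The smaller of the two bounds proves the claim. ∎

### 2.2 Model-Dependent Augmentations

Augmentations such as MaxUp (Gong et al., 2020) consult the current model. To cover a bounded number of such consultations, divide the $T$ outputs into $R$ fixed stages. In an *$R$-stage $k$-way augmentation*, the kernels may depend on all outputs of earlier stages. The laws $\pi_t$ are fixed in advance, and all stages use the same dataset.

**Theorem 3.** *For every $R$ there is a constant $C_R$ with the following property. Consider an $R$-stage $k$-way augmentation whose outputs lie in a finite set of any size. Suppose that each stage is $(\epsilon,0)$-DP for every value of the earlier outputs. If $k\le d_\gamma/L^{C_R}$, then every learner has expected error at least $L^{-C_R}$ on some $P\in\mathcal P(d,\gamma)$.*

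The proof is in the Appendix.

### 2.3 Comparison to Other Defenses

Taking $k$ of order $\epsilon n$ in Theorem 2, with $\epsilon\le1$, shows that private training reaches error $0.1$ from $\widetilde O(d_\gamma/\epsilon)$ records. By Theorem 1, an augmentation with $k\le d_\gamma^{0.99}$, $\epsilon\le1$ and $\delta\le1/(1000n)$ needs $nT\ge\exp(d_\gamma^{\Omega(1)})$ to get below error $0.49$, as $d_\gamma\to\infty$.

Some restriction on $\delta$ is necessary. Releasing $m$ randomly chosen raw records, as bagging defenses do (Jia et al., 2021), is a one-way $(0,m/n)$-DP augmentation.

Some restriction on shared secret randomness is also necessary. On finite domains, a shared secret lets messages that each read one record reveal a prescribed function of the dataset and nothing else (Feige et al., 1994).

## 3. The Width Barrier: A Provable Limit on Private Augmentations

### 3.1 Privacy Limits the Interactions between Outputs

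Write $H^2(\mu,\nu)=\frac12\sum_o(\sqrt{\mu(o)}-\sqrt{\nu(o)})^2$. Recall that $H$ is a metric and that $H^2\le\mathrm{TV}$.

For product laws $\mu=\bigotimes_{t\le T}\mu_t$ and $\nu=\bigotimes_{t\le T}\nu_t$ on finite sets, define the truncated Hoeffding expansion

$$\nu^{\le j}=\sum_{|J|\le j}\ \bigotimes_{t\in J}(\nu_t-\mu_t)\ \bigotimes_{t\notin J}\mu_t .$$

Multiplying out writes $\nu^{\le j}$ as a signed sum of at most $(2T+1)^j$ probability measures

$$\bigotimes_{t\in J}\nu_t\ \bigotimes_{t\notin J}\mu_t,\qquad |J|\le j. \tag{1}$$

The sets and signs in this sum depend only on $T$ and $j$.

**Lemma 1.**

*(a) If $\nu(E)\le e^\epsilon\mu(E)+\delta$ for all $E$, with $\delta<1$, then $\sum_tH^2(\mu_t,\nu_t)\le\epsilon-\log(1-\delta)$.*

*(b) If $\sum_tH^2(\mu_t,\nu_t)\le\chi$, then $\|\nu-\nu^{\le j}\|_1\le2^{-j}e^{36\chi}$.*

*Proof.* (a) With $E=\{\nu>\mu\}$,

$$\prod_t\big(1-H^2(\mu_t,\nu_t)\big)=\sum\sqrt{\mu\nu}\ \ge\ \mu(E)+\nu(E^c)\ \ge\ e^{-\epsilon}(1-\delta).$$

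Take logarithms.

(b) Let $a,b\ge0$, and let $\zeta$ be complex with $|\zeta|=2$. The quantity

$$|a+\zeta(b-a)|-a-(b-a)\operatorname{Re}\zeta$$

is at most $4|b-a|$. For $a>0$ it is also at most $2(b-a)^2/a$, because $|c|\le(|c|^2+a^2)/(2a)$ for every complex $c$. Use the first bound when $b>4a$ and the second otherwise. In both cases the quantity is at most $18(\sqrt a-\sqrt b)^2$. Summing over outputs gives

$$\|\mu_t+\zeta(\nu_t-\mu_t)\|_1\le1+36H^2(\mu_t,\nu_t). \tag{2}$$

Hence the polynomial $\bigotimes_t(\mu_t+\zeta(\nu_t-\mu_t))$ has norm at most $e^{36\chi}$ on the circle $|\zeta|=2$. By Cauchy's formula, its coefficient of $\zeta^l$ has norm at most $2^{-l}e^{36\chi}$. The coefficients with $l>j$ sum to $\nu-\nu^{\le j}$. ∎

A channel $W$ from records to a finite set has *leakage at most $\Lambda$* if $\sum_o\sup_zW(o\mid z)\le\Lambda$.

Let $P_w,Q_w$ be laws indexed by a random parameter $w$. We call the pair *$(m,\Lambda,\eta)$-hidden* if the following holds. Let $U$ consist of at most $m$ side records, independent given $w$, each drawn from $P_w$ or $Q_w$ according to any fixed pattern. Then every channel $W_U$ that is chosen as a function of $U$ and has leakage at most $\Lambda$ satisfies

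$$\mathbb E_{w,U}\Big\|\int W_U(\cdot\mid z)\,(P_w-Q_w)(dz)\Big\|_1\le\eta .$$

The next theorem reduces a whole release to this one-record property. It holds on any record space.

**Theorem 4.** *Let $\mathcal M$ be an $(\epsilon,\delta)$-DP $k$-way augmentation, and let $P_w,Q_w$ have densities at most $B$ relative to a fixed law $\mathcal G$. Given $0<\xi\le1/4$, choose an integer $j$ with $2^{-j}e^{72\epsilon+216}\le\xi$. Put*

$$A=(2T+1)^j,\qquad\Lambda_0=e^\epsilon T^2Bn^kA/\xi^2 .$$

*If the pair is $(jk,(1+\Lambda_0)^j,\eta)$-hidden, then*

$$\mathbb E_w\,\mathrm{TV}\big(\mathcal M(P_w^n),\mathcal M(Q_w^n)\big)\le n\,(4\delta+9\xi+A\eta).$$

*Proof.* The claim is trivial for $\delta>1/4$. We may also assume that the outputs lie in finite sets. Indeed, coarsening each output preserves the hypotheses, and total variation is the increasing limit of its values along a refining sequence of finite partitions that generates the $\sigma$-field.

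Change the records from $P_w$ to $Q_w$ one at a time. Consider the step for record $i$, and let $S$ denote the other records. When record $i$ equals $z$, write $\mu_t^z$ for the law of output $t$, and put $\mu^z=\bigotimes_t\mu_t^z$. Fix a record $z_0$ and set $\mu_t=\mu_t^{z_0}$. It suffices to show that

$$\tfrac12\,\mathbb E_{w,S}\Big\|\int\mu^z\,(P_w-Q_w)(dz)\Big\|_1\le4\delta+9\xi+A\eta. \tag{3}$$

*Step 1: bounding the leakage of each kernel.* For a group $e\ni i$ with other members $u$, put

$$\bar K_{t,e}(o\mid u)=\int K_{t,e}(o\mid z,u)\,\mathcal G(dz).$$

Replace the output $o$ by a new symbol $\bot$ whenever $K_{t,e}(o\mid z,u)>\Lambda_0\bar K_{t,e}(o\mid u)$. The modified kernel still reads only its own group. As a channel in $z$, it has leakage at most $1+\Lambda_0$. Kernels with $i\notin e$ are unchanged and have leakage $1$.

Let $\nu^z=\bigotimes_t\nu^z_t$ be the modified law, and let $\ell(z)=\sum_t\nu_t^z(\bot)$. Then $\|\mu^z-\nu^z\|_1\le2\ell(z)$.

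To bound $\ell$, put $\Theta=e^\epsilon T/\xi$, and call $o$ *exceptional for $t$* if $\mu_t^z(o)>\Theta\mu_t(o)$. Under $\mu^{z_0}$, some output is exceptional with probability at most $T/\Theta$. By privacy, this has probability at most $\xi+\delta\le1/2$ under $\mu^z$. By independence, the expected number of exceptional outputs under $\mu^z$ is at most $-\log(1-\xi-\delta)\le2(\xi+\delta)$.

Suppose that a pair $(e,o)$ is replaced and $o$ is not exceptional. Then $\pi_t(e)K_{t,e}(o\mid z,u)\le\Theta\mu_t(o)$, and so

$$\pi_t(e)\bar K_{t,e}(o\mid u)\le\Theta\mu_t(o)/\Lambda_0. \tag{4}$$

Condition (4) does not involve $z$. Let $\ell'(z)$ be the probability of the pairs with $e\ni i$ that satisfy (4), summed over $t$. At most $n^k$ groups contain $i$. For $z$ drawn from either $P_w$ or $Q_w$, we therefore have

$$\ell(z)\le2(\xi+\delta)+\ell'(z),\qquad\mathbb E_z\,\ell'(z)\le BTn^k\Theta/\Lambda_0=\xi/A .$$

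*Step 2: removing the high-order terms.* Expand $\nu^z$ around $\bigotimes_t\mu_t$. If $\ell'(z)\le1$, then $\ell(z)\le2$. Lemma 1(a) and the triangle inequality then give

$$\sum_tH^2(\mu_t,\nu_t^z)\le2(\epsilon+\log2)+2\ell(z)\le2\epsilon+6 .$$

By Lemma 1(b), $\|\nu^z-(\nu^z)^{\le j}\|_1\le\xi$. The event $\ell'(z)>1$ has probability at most $\xi/A$, and on it the same norm is at most $2A$. Under either law of $z$,

$$\mathbb E_z\|\mu^z-(\nu^z)^{\le j}\|_1\le2(2\delta+3\xi)+\xi+2\xi=4\delta+9\xi. \tag{5}$$

*Step 3: bounding the low-order terms.* Consider one term of the form (1). The factors outside $J$ do not depend on $z$, so its contribution has norm

$$\Big\|\int\bigotimes_{t\in J}\nu_t^z\,(P_w-Q_w)(dz)\Big\|_1 .$$

By convexity, we may condition on the groups $(e_t)_{t\in J}$, which are independent of $(w,S)$. What remains is a product of at most $j$ modified kernels. It depends on at most $jk$ side records and has leakage at most $(1+\Lambda_0)^j$. Its expected contribution is thus at most $\eta$. There are at most $A$ terms. Together with (5), this proves (3). ∎

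### 3.2 Labels That Narrow Groups Cannot Reveal

Call a real function $u$ *$r$-oscillating* if $u(t)=\int\hat u(\theta)e^{\mathrm i\theta t}d\theta$, where

$$\int|\hat u|\le2,\qquad\int_{|\theta|\le r/8}|\hat u|\le2e^{-r}.$$

Translations and sign changes preserve this property. Let $\phi_\sigma(t)=(1-|t|/\sigma)_+$, and let $\mathbf 1_s$ denote the unit mass at $s$.

**Lemma 2.** *Let $r\ge1$ be an integer, let $0<\kappa\le1/10$, and put $h=\kappa/(4r^2)$. There are finitely supported measures $\nu_a\ge\mathbf 1_{2h}$ and $\nu_b\ge\mathbf 1_0$, of equal total mass at most $1+4\kappa$, such that $\nu_a$ and $\nu_b-\mathbf 1_0$ are supported in $[2h,1]$. For every $\sigma>0$, the functions*

$$a_\sigma=\tfrac12\,\nu_a*\phi_\sigma,\qquad b_\sigma=\tfrac12\,\nu_b*\phi_\sigma$$

*take values in $[0,1]$, and $a_\sigma-b_\sigma$ is $r$-oscillating.*

*Proof.* Take the nodes $s_l=(\kappa+l^2)/(2r^2)$ for $0\le l\le r$. Let $c_l$ be their Lagrange weights at $0$, so that $f(0)=\sum_lc_lf(s_l)$ for all polynomials $f$ of degree at most $r$. Then $c_0=\prod_{m=1}^r(1+\kappa/m^2)\ge1$. For $l\ge1$,

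$$|c_l|=\frac\kappa{l^2}\prod_{\substack{1\le m\le r\\m\ne l}}\frac{m^2+\kappa}{|m^2-l^2|}\le\frac\kappa{l^2}\,e^{\kappa\pi^2/6}\,\frac{2\,(r!)^2}{(r-l)!\,(r+l)!}\le\frac{2\kappa}{l^2}\,e^{\kappa\pi^2/6}.$$

Hence $\sum_{l\ge1}|c_l|\le4\kappa$. Set

$$\nu_a=\sum_l(c_l)_+\mathbf 1_{s_l},\qquad\nu_b=\mathbf 1_0+\sum_l(c_l)_-\mathbf 1_{s_l}.$$

These measures have the stated masses and supports, and their moments agree through degree $r$. The mass bound gives $a_\sigma,b_\sigma\le1$.

The Fourier transform of $\frac12(\nu_a-\nu_b)$ has modulus at most $2$. By Taylor's theorem, its modulus is also at most $2|\theta|^r/r!$. This is at most $2e^{-r}$ for $|\theta|\le r/8$. Finally, $\hat\phi_\sigma$ is a Fejér kernel, so it is nonnegative and integrates to $\phi_\sigma(0)=1$. ∎

From now on, $z=(z^1,\dots,z^s)\in(\mathbb R^p)^s$, and $\mathcal G$ is the standard Gaussian law on this space. The next lemma says that an oscillation along a random direction is invisible to a channel of moderate leakage, even if the channel has seen many raw records.

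**Lemma 3.** *There are absolute constants $c,C'>0$ with the following property. Let $w$ be uniform on the unit sphere of $\mathbb R^p$. Let $U$ consist of $m$ records that are independent given $w$. Suppose that each has a density relative to $\mathcal G$ that is at most $B$, where $B\ge1$, and is a fixed function of $(\langle w,z^1\rangle,z^2,\dots,z^s)$. Let $W_U$ have leakage at most $\Lambda$, let $u$ be $r$-oscillating with $r\ge1$, and let $G$ be a fixed function with $|G|\le1$. If*

$$m\log(2B)+\log\Lambda+r\le cp, \tag{6}$$

*then*

$$\mathbb E_{w,U}\sum_o\Big|\int W_U(o\mid z)\,G(z)\,u(\langle w,z^1\rangle)\,\mathcal G(dz)\Big|\le C'e^{-cr}.$$

*Proof.* We first bound $\psi_q(v)=\mathbb Ee^{\mathrm iv\omega_1}$, where $\omega$ is uniform on the unit sphere of $\mathbb R^q$ and $q\ge4$. The density of $\omega_1$ is proportional to $(1-t^2)^{(q-3)/2}$. For $v\ge0$, move the path of integration to $\zeta(t)=t+\mathrm i(1-t^2)/\sqrt q$, with $t\in[-1,1]$. On this path,

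$$|1-\zeta^2|\le(1-t^2)(1+2/q),\qquad|\zeta'|\le2,\qquad|e^{\mathrm iv\zeta}|=e^{-v(1-t^2)/\sqrt q}.$$

The function $\psi_q$ is even, and $\mathbb P[\omega_1^2>1/2]\le2e^{-q/4}$. Therefore

$$|\psi_q(v)|\le6e^{-|v|/(2\sqrt q)}+12e^{-q/4}. \tag{7}$$

Let $V\subseteq\mathbb R^p$ be the orthogonal complement of the first blocks of $U$, with projection $\Pi$. For small $c$, condition (6) gives $q=\dim V\ge3p/4\ge4$. Write $w=w_\parallel+\tau\omega$, where $w_\parallel\perp V$, $\tau\ge0$ and $\omega$ is a unit vector in $V$. The likelihood of $U$ depends on $w$ only through $w_\parallel$. Given $(U,w_\parallel)$, the vector $\omega$ is therefore uniform.

If $U$ were independent of $w$, the probability that $\tau<1/2$ would be at most

$$\mathbb P[\chi_q^2<p/2]+\mathbb P[\chi_p^2>2p]\le2e^{-\Omega(p)}.$$

The actual probability is at most $B^m$ times this, which is still $2e^{-\Omega(p)}$ by (6). The sum in the lemma never exceeds $2$. We may thus fix $(U,w_\parallel)$ with $\tau\ge1/2$.

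Put $\bar W_o=\int W_U(o\mid z)\,\mathcal G(dz)$ and $W_o^*=\sup_zW_U(o\mid z)$. Define

$$I_o(\theta)=\int W_U(o\mid z)\,G(z)\,e^{\mathrm i\theta\langle w,z^1\rangle}\,\mathcal G(dz).$$

We always have $\sum_o|I_o(\theta)|\le1$. Moreover,

$$\mathbb E_\omega|I_o(\theta)|^2\le\iint W_U(o\mid z)\,W_U(o\mid\tilde z)\,\big|\psi_q\big(\theta\tau\|\Pi(z^1-\tilde z^1)\|\big)\big|\,\mathcal G(dz)\,\mathcal G(d\tilde z).$$

For each $\tilde z$, we have $\int e^{-4\|\Pi(z^1-\tilde z^1)\|^2}\mathcal G(dz)\le9^{-q/2}$. Hence the set of $z$ with $\|\Pi(z^1-\tilde z^1)\|\le\sqrt q/4$ has measure at most $e^{-q/2}$. Outside this set, and for $|\theta|>r/8$, the argument of $\psi_q$ has modulus at least $r\sqrt q/64$. By (7),

$$\mathbb E_\omega|I_o(\theta)|^2\le\big(6e^{-r/128}+12e^{-q/4}\big)\bar W_o^2+e^{-q/2}\,\bar W_oW_o^* .$$

Now $\sum_o\bar W_o=1$, and Cauchy–Schwarz gives $\sum_o(\bar W_oW^*_o)^{1/2}\le\sqrt\Lambda$. Taking square roots and using (6), we obtain

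$$\mathbb E_\omega\sum_o|I_o(\theta)|=O(e^{-r/256})\qquad\text{for }|\theta|>r/8 .$$

Integrate against $|\hat u|$. The frequencies $|\theta|\le r/8$ contribute at most $2e^{-r}$. ∎

### 3.3 Proof of Theorem 1

We choose large absolute constants $C_1,C_2,C_3,C$ in this order. Set $\kappa=10^{-4}$ and

$$\alpha=\min\Big\{1,\frac{d_\gamma}{CkL^{11}}\Big\},\quad k'=\lceil2\alpha k+C_1L\rceil,\quad r=\lceil C_2L^2\rceil,\quad p=\lceil C_3L^3\alpha k\rceil .$$

The hypothesis on $d_\gamma$ gives $1\le\alpha k\le d_\gamma/(CL^{11})$.

*The two distributions.* Use $s=2$ blocks, with independent uniform directions $w=(w_1,w_2)$, and write $t_l=\langle w_l,z^l\rangle$. In Lemma 2, take $\sigma=h/2$. Put $a(t)=a_\sigma(t+h)$ and $b(t)=b_\sigma(t+h)$, so that $a$ vanishes below $h/2$. Define

$$F^+=a(t_1)b(t_2),\qquad F^-=b(t_1)a(t_2). \tag{8}$$

Both functions have the same Gaussian integral $Z=\Omega(h^2)$. Let $P_w^\pm$ have density $F^\pm/Z$ relative to $\mathcal G$. These densities are at most $B=1/Z=O(r^4)$.

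To draw a record, first draw a uniform label $y$. With probability $\alpha$, independently of $y$, the record is *hard*. In that case, draw $z\sim P_w^\pm$ and set

$$x=\frac{y\,z}{\max\{\|z\|,\,2\sqrt{sp}\}}. \tag{9}$$

Otherwise set $x=y\,v_0$, where $v_0$ is a unit vector in one additional coordinate.

Suppose that $\|z\|\le2\sqrt{2p}$. Then $(w_1+v_0)/\sqrt2$ has margin at least $h/(8\sqrt p)$ in the $+$ case, and so does $(w_2+v_0)/\sqrt2$ in the $-$ case. Since $p/h^2=O(L^{11}\alpha k)$, a large $C$ makes this margin at least $\gamma$ and gives $2p+1\le d$. The norm condition fails with probability at most $Be^{-p}$. We condition on it at the end.

*No classifier fits both.* Put $F^0(z)=\frac14\phi_\sigma(t_1-h)\phi_\sigma(t_2+h)$, and let $Z_0$ be its Gaussian integral. Then

$$F^+(z)\ge F^0(z),\qquad F^-(z)\ge F^0(-z).$$

Every tent in $a$ and $b$ is centered at distance at least $h$ from the origin. The Gaussian integral of a tent decreases with this distance, so $Z\le(1+4\kappa)^2Z_0$.

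Replacing $z$ by $-z$ has the same effect on the law of a hard record as flipping its label. Hence the errors $\operatorname{err}_\pm(f)$ of any classifier $f$ on hard records satisfy

$$\operatorname{err}_+(f)+\operatorname{err}_-(f)\ge Z_0/Z\ge0.999. \tag{10}$$

*The pair is hidden.* Take the parameters of Theorem 4 for width $k'$ and $\xi=10^{-4}/n$. We can choose $j=O(L)$. Then $\log A=O(L^2)$, and

$$jk'\log(2B)+j\log(1+\Lambda_0)+r=O(k'L^2+L^3)=O(L^3\alpha k).$$

Thus (6) holds for large $C_3$. We have

$$F^+-F^-=(a-b)(t_1)\,b(t_2)-b(t_1)\,(a-b)(t_2).$$

Apply Lemma 3 to each term, conditioning on the other direction. The pair $P_w^\pm$ is hidden with $\eta=2BC'e^{-cr}$. For large $C_2$, this gives $nA\eta\le10^{-3}$.

*The releases are close.* Condition on all labels and on the set $\mathcal H$ of hard positions. Let $\varphi$ be the conditional probability that $|e_t\cap\mathcal H|>k'$ for some $t$. A Chernoff bound gives

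$$\mathbb E\varphi\le Te^{(e-1)\alpha k-k'}\le Te^{-C_1L}.$$

Replace every output with $|e_t\cap\mathcal H|>k'$ by a fixed symbol. The result is a $k'$-way augmentation of $(z_i)_{i\in\mathcal H}$: it draws $e_t\cap\mathcal H$ first, and draws the rest of $e_t$ inside the kernel. On every input, it is within total variation $\varphi$ of $\mathcal M$. It is therefore $(\epsilon,\delta+2e^\epsilon\varphi)$-DP.

Apply Theorem 4 to it, using $|\mathcal H|\le n$, and average over the conditioning. The expected total variation between the two original releases is at most

$$2\,\mathbb E\varphi+n\big(4\delta+8e^\epsilon\,\mathbb E\varphi+9\xi+A\eta\big)\le0.01$$

for large $C_1$.

By (10), the learner's error on hard records, averaged over $w$ and the sign, is at least $(0.999-0.01)/2$. Conditioning $z$ on $\|z\|\le2\sqrt{2p}$ changes this by at most $(n+1)Be^{-p}\le10^{-3}$. It also places both distributions in $\mathcal P(d,\gamma)$. Hard records have probability $\alpha$, so some $w$ and some sign give expected error at least $0.49\alpha$. ∎

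*Remark:* The proof conditions on all labels. Theorem 1 therefore remains true if the groups and kernels depend on the whole label vector, as in within-class mixing. It also needs privacy only against replacements that keep the label, which is the clean-label threat model.

### 3.4 Consequences for Poisoning Certificates

Let $J(D)$ be the expectation of a nonnegative attack cost after training on $\mathcal M(D)$. Ma et al. (2019) show that $(\epsilon,0)$-DP implies

$$J(D')\ge e^{-l\epsilon}J(D)$$

whenever $D'$ is obtained by changing $l$ records of $D$. This is the certificate used for DP-InstaHide. Conversely, suppose that the inequality holds for $l=1$, for every post-processing of the release and every nonnegative cost. Indicator costs then show that $\mathcal M$ is $(\epsilon,0)$-DP. Theorem 1 thus applies to every certificate of this form, however it is derived.

**Corollary.** *Suppose that a $k$-way augmentation carries such a certificate, and that some learner has expected error below $0.49$ on all of $\mathcal P(d,\gamma)$. Then the certified factor for one poisoned record satisfies*

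$$e^{-\epsilon}\le e^2\,nT\,\exp\!\Big(-\big(d_\gamma/(Ck)\big)^{1/11}\Big).$$

*Proof.* Otherwise $d_\gamma\ge CkL^{11}$, and Theorem 1 gives error at least $0.49$. ∎

## 4. Discussion

Mixing improves the privacy parameter of a fixed amount of noise. We have shown that this does not make narrow augmentations a general substitute for private training. Under the hypotheses of Theorems 1 and 2, with constant $\epsilon$, no choice of mask, feature map or noise improves by more than polylogarithmic factors on privately training with $k$ records.

The bounds are asymptotic and worst-case. They give no numerical conclusion at the scale of CIFAR-10, and they do not contradict the empirical success of augmentation against particular attacks. We have not optimized the power of $L$. We also do not cover outputs coupled by a secret shuffle, or augmentations that consult the model at every training step. Extending Theorem 3 to $\delta>0$ and to a growing number of stages is a natural next problem.

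## References

- Balle, B., Barthe, G., and Gaboardi, M. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.
- Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.
- Borgnia, E., et al. DP-InstaHide: Provably defusing poisoning and backdoor attacks with differentially private data augmentations. arXiv:2103.02079, 2021.
- Carlini, N., et al. Is private learning possible with instance encoding? IEEE S&P, 2021.
- Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Cheu, A. and Ullman, J. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
- Dagan, Y. and Feldman, V. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
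- Feige, U., Kilian, J., and Naor, M. A minimal model for secure computation. STOC, 1994.
- Feldman, V. and Ghazi, B. On the power of learning from $k$-wise queries. ITCS, 2017.
- Gong, C., Ren, T., Ye, M., and Liu, Q. MaxUp: A simple way to improve generalization of neural network training. arXiv preprint, 2020.
- Huang, Y., Song, Z., Li, K., and Arora, S. InstaHide: Instance-hiding schemes for private distributed learning. ICML, 2020.
- Jia, J., Cao, X., and Gong, N. Intrinsic certified robustness of bagging against data poisoning attacks. AAAI, 2021.
- Lee, K., et al. Synthesizing differentially private datasets using random mixing. ISIT, 2019.
- Li, D., Cao, Y., and Yao, Y. NeuroMixGDP: A neural collapse-inspired random mixup for private data release. arXiv:2202.06467, 2022.
- Ma, Y., Zhu, X., and Hsu, J. Data poisoning against differentially-private learners: Attacks and defenses. IJCAI, 2019.
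- McSherry, F. and Talwar, K. Mechanism design via differential privacy. FOCS, 2007.
- Nguyen, H., Ullman, J., and Zakynthinou, L. Efficient private algorithms for learning large-margin halfspaces. ALT, 2020.
- Saha, U., Tonoy, T., and Imtiaz, H. DP-CDA: An algorithm for enhanced privacy preservation in dataset synthesis through randomized mixing. arXiv:2411.16121, 2024.
- Yun, S., et al. CutMix: Regularization strategy to train strong classifiers with localizable features. ICCV, 2019.
- Zhang, H., Cisse, M., Dauphin, Y., and Lopez-Paz, D. mixup: Beyond empirical risk minimization. ICLR, 2018.

## A. Appendix

We prove Theorem 3 by nesting the construction of Section 3, so that each stage uncovers only one more level. Constants in this appendix may depend on $R$. As before, we condition on the labels when comparing releases.

### A.1 The Nested Distributions

Use $s=R+1$ blocks, with independent uniform directions $w_l$ and $t_l=\langle w_l,z^l\rangle$. Apply Lemma 2 with $\kappa=1/10$. The integers $r$ and $p$ are chosen in A.2. Put

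$$\lambda=h/(4r),\qquad\sigma_R=h/2,\qquad\sigma_\rho=\lambda\sigma_{\rho+1}/2 .$$

Let $F_R^\pm$ be the functions (8) in the variables $(t_R,t_{R+1})$. For $\rho<R$, define

$$F_\rho^\pm=a_{\sigma_\rho}(t_\rho)\,(1-F^\pm_{\rho+1})+b_{\sigma_\rho}(t_\rho)\,F^\pm_{\rho+1}.$$

For $1\le\rho<R$, let $F^{[\rho]}$ be the level-one function obtained by replacing $F^\pm_{\rho+1}$ with $0$. Set $F^{[0]}=1$. Thus $F^{[\rho]}$ involves only $w_1,\dots,w_\rho$. For $0\le\rho\le R$, let

$$\mathcal F_\rho=\{F^{[l]}:\rho\le l<R\}\cup\{F_1^+,F_1^-\}.$$

All these functions take values in $[0,1]$ and have Gaussian integral $\Omega(\sigma_1^2)$. We identify each with its normalized law, whose density is at most $B=O(\sigma_1^{-2})$.

For $1\le\rho<R$, two functions in $\mathcal F_\rho$ differ by $(a_{\sigma_\rho}-b_{\sigma_\rho})(t_\rho)\,G$, where $|G|\le1$ and $G$ does not involve $w_\rho$. For $\rho=R$, they differ by two terms of this kind, one for $w_R$ and one for $w_{R+1}$. Lemma 3 applies to each term after we condition on the other directions. Applied to a constant channel, it also bounds the difference of the normalizers.

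Consequently, let $1\le\rho\le R$ and $P,Q\in\mathcal F_\rho$. Let $W$ have leakage at most $\Lambda$ and depend only on $w_1,\dots,w_{\rho-1}$ and on $m$ side records with laws in $\mathcal F_0$. If (6) holds, then

$$\mathbb E\Big\|\int W(\cdot\mid z)\,(P-Q)(dz)\Big\|_1\le\eta:=4BC'e^{-cr}. \tag{11}$$

### A.2 Induction on the Stages

For a large constant $C_4$, put $L_*=\lceil C_4RL\rceil$ and

$$j_\rho=L_*^{R-\rho+1},\qquad\eta_\rho=2^{-j_\rho/2},\qquad m_R=0,\qquad m_{\rho-1}=m_\rho+kj_\rho+1 .$$

Since $B$ is polynomial in $r$, we can choose $r=L^{O(1)}$ with $\eta\le\eta_0$. Then choose $p=kL^{O(1)}$ so that (6) holds with $m=m_0$ and $\Lambda=(e^\epsilon(n+1)^k/\eta_0)^{j_1}$.

**Claim.** *Let $0\le\rho\le R$, and let $U$ consist of at most $m_\rho$ side records with laws in $\mathcal F_0$. Consider a $\rho$-stage $k$-way augmentation with at most $n$ records and at most $T$ finite-valued outputs, whose kernels may also depend on $U$. Suppose that each stage is $(\epsilon,0)$-DP for every $U$ and every history. Assign laws from $\mathcal F_\rho$ to the records in any two ways, with all records and side records independent given $w$. Then the two laws of the release given $(w,U)$ have expected total variation at most $\eta_\rho$.*

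*Proof.* For $\rho=0$ the release is empty. Let $\rho\ge1$ and $j=j_\rho$. Change one record at a time. Suppose that record $i$, with value $z$, changes from $P$ to $Q$, and condition on all other records.

Define $\mu_t^z$ and $\mu_t=\mu_t^{z_0}$ as in Theorem 4, now conditional on the earlier stages. Use (2) and Lemma 1(a), summing over the outputs from the last stage to the first. This shows that $\prod_t(\mu_t+\zeta(\mu^z_t-\mu_t))$ has $\ell_1$ norm at most $e^{36R\epsilon}$ for $|\zeta|=2$.

As in Lemma 1(b), the law of the release is therefore within $2^{-j}e^{36R\epsilon}$ in $\ell_1$ of a signed sum of at most $A=(2T+1)^j$ laws. In each of these laws, the outputs in a set $J$ with $|J|\le j$ read $z$, and all other outputs read $z_0$.

Fix $J$. Sum out the stage-$\rho$ outputs outside $J$, and condition on the groups $(e_t)_{t\in J}$. There are at most $(n+1)^k$ possible groups. So, except with probability $j\eta_{\rho-1}$, every $t\in J$ has

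$$\pi_t(e_t)\ge\eta_{\rho-1}/(n+1)^k. \tag{12}$$

Assume (12). Add the members of these groups other than $i$ to $U$, and call the result $U'$. Let $S'$ be the remaining records, again excluding $i$. The law of the retained outputs factors as

$$N(o\mid U',S')\,W(o\mid U',z),$$

where $W$ collects the factors with $t\in J$. The factor $N$ involves only stages before $\rho$.

Write $\bar N$ for the average of $N$ over $S'$. Given $(w,U')$, the expected norm of the contribution of this term is

$$\sum_o\bar N(o)\,\Big|\int W(o\mid U',z)\,(P-Q)(dz)\Big|. \tag{13}$$

Let $\tilde N$ be the average of $N$ when all records of $S'$ are instead drawn from $F^{[\rho-1]}$. Replacing $\bar N$ by $\tilde N$ changes (13) by at most

$$\int\sum_o|\bar N(o)-\tilde N(o)|\,W(o\mid U',z)\,(P+Q)(dz).$$

Here the stage-$\rho$ factors of $W$ sum to one. The inner sum is then the $\ell_1$ distance between two releases of a $(\rho-1)$-stage augmentation of $S'$, with side records $(U',z)$. Each stage of that augmentation is $(\epsilon,0)$-DP, because it consists of some outputs of a private stage and of independent outputs that do not read $S'$. By induction, the expected change is at most $4\eta_{\rho-1}$.

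The product $\tilde NW$ is a channel in $z$ that depends only on $U'$ and $w_1,\dots,w_{\rho-1}$. For $t\in J$, privacy gives $\pi_t(e_t)K_{t,e_t}\le\mu_t^z\le e^\epsilon\mu_t$ for every $S'$. By (12), $NW$ is at most $\Lambda$ times a probability vector that does not depend on $z$. Averaging over $S'$ shows that $\tilde NW$ has leakage at most $\Lambda$. By (11), its expected contribution is at most $\eta\le\eta_{\rho-1}$.

Summing over terms and records, the expected total variation is at most

$$n\Big(2^{-j}e^{36R\epsilon}+(2T+1)^j\,(j+3)\,2^{-L_*j/2}\Big).$$

Since $j\ge L_*$, this is at most $2^{-j/2}=\eta_\rho$ for large $C_4$. ∎

### A.3 Margin and Error

Turn $z\sim F_1^\pm$ into a labeled record by (9). The Claim with $\rho=R$ shows that the two releases have expected total variation at most $1/4$.

Call $z$ *typical* if $\|z\|\le2\sqrt{sp}$ and $|t_l|\le r$ for all $l$. Put $v_R=w_R$ in the $+$ case and $v_R=w_{R+1}$ in the $-$ case. For $\rho<R$, put $v_\rho=w_\rho+\lambda v_{\rho+1}$. Then $\|v_\rho\|\le2$, and $|\langle v_\rho,z\rangle|\le2r$ for typical $z$.

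We show by downward induction that $\langle v_\rho,z\rangle\ge\sigma_\rho$ whenever $z$ is typical and $F_\rho^\pm(z)>0$. For $\rho=R$, this follows from the support of $a$. For $\rho<R$ there are two cases.

- If $t_\rho\ge h$, then $\langle v_\rho,z\rangle\ge h-2\lambda r=h/2\ge\sigma_\rho$.
- Otherwise, the supports in Lemma 2 force $|t_\rho|\le\sigma_\rho$ and $F^\pm_{\rho+1}(z)>0$. Then $\langle v_\rho,z\rangle\ge\lambda\sigma_{\rho+1}-\sigma_\rho=\sigma_\rho$.

Conditioned on typicality, both distributions have margin at least $\sigma_1/(4\sqrt{sp})=k^{-1/2}L^{-O(1)}$, in dimension $sp=kL^{O(1)}$. They lie in $\mathcal P(d,\gamma)$ when $C_R$ is large.

Finally, let $F^0$ be as in Section 3.3, in the variables $(t_R,t_{R+1})$. Then

$$F_1^\pm(z)\ge F^0(\pm z)\prod_{\rho<R}\tfrac12\phi_{\sigma_\rho}(t_\rho).$$

These two components are reflections of each other, so they carry opposite labels. Each has mass at least $\beta=\Omega(\sigma_1^{R+1})=L^{-O(1)}$. The conditional errors of any classifier on the two components sum to one. Hence the learner's error, averaged over $w$ and the sign, is at least $\beta(1-1/4)/2=3\beta/8$.

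Conditioning on typicality changes this by at most $(n+1)B(e^{-p}+2se^{-r^2/2})$. This is below $\beta/8$ when $r$ is a sufficiently large power of $L$, since $p\ge r$. Some $w$ and some sign therefore give expected error at least $\beta/4\ge L^{-C_R}$. This proves Theorem 3. ∎
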